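\documentclass[reqno,a4paper]{amsart}
\usepackage{amssymb}
\newcommand{\E}{\mathbf{E}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\scal}{\mathrm{scal}}
\newcommand{\Ric}{\mathrm{Ric}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Estimation on three-manifolds]{Minimax estimation on three-manifolds: when does curvature help?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
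Let $\Theta$ be a closed oriented $n$-manifold in a euclidean space, and let a point of $\Theta$ be observed in gaussian noise of small variance $\epsilon^2$. On a flat space the minimax risk is $n\epsilon^2$. We ask which manifolds can be embedded so as to do at least as well. For the riemannian loss and $n\le3$, the only one is $S^3$. For the euclidean loss and $n=3$, the flat-prior estimator can do so exactly on the connected sums of copies of $S^2\times S^1$, and no estimator can do so on $\mathrm{SO}(3)$.

The geometric content includes a pinching theorem: a closed oriented three-manifold has an immersion with $|B|^2\le\frac23|H|^2$, in some codimension, if and only if its fundamental group is free. The proofs use a sharp Sobolev-type inequality for submanifolds and a strengthening of Perelman's entropy formula.
\end{abstract}
\maketitle

\section{Introduction}

When a state is known to lie on an $n$-dimensional submanifold, the risk of estimating it in small noise is, to first order, the same as on an $n$-plane. Curvature enters at second order. Butler and Levit found the second-order term in \cite{BL} and studied it on group orbits in \cite{BL2}. In their example of the round $2$-sphere it is positive, so curvature is a handicap there. This paper fixes only the diffeomorphism type of the manifold, and asks whether some embedding removes the handicap.

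The setting is as follows. All manifolds are smooth and, unless otherwise stated, closed, connected and oriented. Let $\iota:\Theta\to\E$ be the inclusion of an $n$-manifold in a euclidean space of any dimension, let $\g$ be the induced metric, and let $X=\theta+\epsilon\xi$ with $\theta\in\Theta$ and $\xi$ a standard gaussian vector. One estimates $\gamma(\theta)$, where $\gamma$ is either $\id:\Theta\to\Theta$ (the \emph{riemannian loss}) or $\iota$ (the \emph{euclidean loss}). An estimator $g$ takes values in the target of $\gamma$, and
\[
R_\epsilon(g,\theta)=\Ex\,\mathbf{dist}(g(X),\gamma(\theta))^2,\qquad
r_\epsilon(\gamma)=\inf_g\sup_\theta R_\epsilon(g,\theta).
\]

Let $B=\nabla\dd\iota$ be the second fundamental form and $H=\Tr B$, so that $\scal=|H|^2-|B|^2$. Put
\begin{equation}\label{eq:V}
\begin{aligned}
V_{\id}&=\tfrac23|H|^2-\tfrac53|B|^2=\tfrac53\scal-|H|^2,\\
V_\iota&=|H|^2-\tfrac32|B|^2=\tfrac32\scal-\tfrac12|H|^2=\scal-\tfrac12|B|^2,
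\end{aligned}
\end{equation}
and let $\mu_\gamma$ be the lowest eigenvalue of $-4\Delta+V_\gamma$. These definitions make sense for immersions, and $\mu_{\id}\le\mu_\iota$.

Let $\hat\theta$ be the point of $\Theta$ nearest to $x$. For a tangent vector field $W$, define
\[
g_W(x)=\exp_{\hat\theta}(\epsilon^2W)\quad(\gamma=\id),\qquad
g_W(x)=\hat\theta+\epsilon^2\left(W+\tfrac12H\right)_{\hat\theta}\quad(\gamma=\iota)
\]
on a tubular neighbourhood, and let $g_W$ be constant elsewhere. This is the estimator that \cite{BL} attaches to a prior $\lambda$ with $W=\nabla\log\lambda$. We call $g_0$ the \emph{flat-prior estimator}. The expansion of \cite{BL} takes the following form.

\begin{theorem}[Butler--Levit]\label{thm:BL}
Uniformly in $\theta$,
\[
R_\epsilon(g_W,\theta)=n\epsilon^2+\epsilon^4\left(|W|^2+2\dv W-V_\gamma\right)(\theta)+O(\epsilon^5).
\]
Moreover, $r_\epsilon(\gamma)=n\epsilon^2-\mu_\gamma\epsilon^4+O(\epsilon^5)$.
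\end{theorem}

\subsection{Results: estimation}
Say that a risk is \emph{favourable} if it is at most $n\epsilon^2$ for a sequence $\epsilon\to0$. Let $\#k(S^2\times S^1)$ be the connected sum of $k\ge0$ copies of $S^2\times S^1$; for $k=0$ it is $S^3$.

\begin{theorem}\label{thm:id}
A manifold of dimension $1\le n\le3$ has an embedding for which $r_\epsilon(\id)$ is favourable if and only if it is diffeomorphic to $S^3$.
\end{theorem}

\begin{theorem}\label{thm:iota}
Let $M$ be a three-manifold and let the loss be euclidean.
\begin{enumerate}
\item $M$ has an embedding for which $\sup_\theta R_\epsilon(g_0,\theta)$ is favourable if and only if $M\cong\#k(S^2\times S^1)$ for some $k$.
\item If $M$ has an embedding for which $r_\epsilon(\iota)$ is favourable, then each prime summand of $M$ is $S^2\times S^1$ or the lens space $L(3,1)$.
\end{enumerate}
\end{theorem}

In every excluded case the risk exceeds $n\epsilon^2+c\epsilon^4$ for small $\epsilon$, where $c>0$ depends on the embedding. We have not been able to decide whether $L(3,1)$ actually occurs in (2).

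\subsection{Results: pinched submanifolds}
The first part of Theorem \ref{thm:iota} rests on a purely geometric statement.

\begin{theorem}\label{thm:pinch}
A three-manifold has an immersion in a euclidean space with $|B|^2\le\frac23|H|^2$ if and only if it is diffeomorphic to some $\#k(S^2\times S^1)$. In that case it embeds in $\E^4$ with strict inequality.
\end{theorem}

In dimension three, the convergence theorem of Andrews and Baker \cite{AB} needs $|B|^2\le\frac49|H|^2$. The sphere theorems descending from Lawson and Simons \cite{LS,SX} reach the constant $\frac12$, below which the Ricci curvature is positive; see \cite{V} for recent work. Lynch and Nguyen \cite{LN,Ly} pass beyond the sphere range by mean curvature flow with surgery, but for $n\ge5$. The constant $\frac23$ cannot be raised to $\frac34$, which is its value on $\mathrm{SO}(3)\subset\E^9$. The condition $|B|^2<|H|^2$ is positive scalar curvature, studied extrinsically in \cite{FH}, and by Nash's theorem it allows every spherical space form.

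Section \ref{sec:risk} verifies Theorem \ref{thm:BL}. Section \ref{sec:surf} uses minimal surfaces to exclude spherical summands of even order. Sections \ref{sec:sob} and \ref{sec:ricci} bound the order of the others by comparing an extrinsic Sobolev inequality with the Ricci flow. The inequalities of Brendle \cite{Br} and Perelman \cite{P1} leave order $3$ undecided in all three theorems. Propositions \ref{pr:sob} and \ref{pr:mono} are the refinements that remove it from Theorems \ref{thm:pinch} and \ref{thm:id}, respectively. Section \ref{sec:class} completes the proofs.

\section{The second-order risk}\label{sec:risk}

The constants in \eqref{eq:V} are essential below, so we derive them.

\begin{proof}[Proof of Theorem \ref{thm:BL}]
Put $\theta=0$, split $x=t+\nu$ into tangent and normal parts, and write $\hat\theta=\exp_\theta u$. Define $B_\nu$ by $\langle B_\nu u,v\rangle=\langle B(u,v),\nu\rangle$. Then
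\[
\exp_\theta u=u+\tfrac12B(u,u)+\tfrac16\left((\nabla_uB)(u,u)-B_{B(u,u)}u\right)+O(|u|^4).
\]
Hence $|\hat\theta|^2=|u|^2-\frac1{12}|B(u,u)|^2+O(|u|^5)$, and minimising $|x-\exp_\theta u|^2$ gives
\[
u=t+B_\nu t+B_\nu^2t+\tfrac12(\nabla_tB)_\nu t-\tfrac13B_{B(t,t)}t+O(|x|^4).
\]
One has $\Ex|B_\nu t|^2=\epsilon^4|B|^2$, $\Ex|B(t,t)|^2=\epsilon^4(|H|^2+2|B|^2)$ and $\Ex u=O(\epsilon^4)$. So, up to $O(\epsilon^5)$,
\[
\Ex|u|^2=n\epsilon^2-\epsilon^4V_{\id},\qquad
\Ex|\hat\theta|^2=n\epsilon^2+\epsilon^4\left(\tfrac32|B|^2-\tfrac34|H|^2\right).
\]
For $\gamma=\id$, the shift by $\epsilon^2W$ adds $|W|^2+2\dv W$ to the coefficient of $\epsilon^4$. For $\gamma=\iota$, the shift by $\epsilon^2Z$, $Z=W+\frac12H$, adds
\[
|Z|^2+\langle H,Z\rangle+2\textstyle\sum_i\langle\partial_{e_i}Z,e_i\rangle=|W|^2+2\dv W-\tfrac14|H|^2,
\]
where $e_i$ is an orthonormal tangent frame. This proves the first assertion.

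Let $\omega>0$ be the normalised eigenfunction of $\mu_\gamma$ and take $W=2\nabla\log\omega$. Then $|W|^2+2\dv W=4\Delta\omega/\omega$, so $g_W$ has risk $n\epsilon^2-\mu_\gamma\epsilon^4+O(\epsilon^5)$ at every $\theta$.

For the lower bound use the prior $\omega^2$. Let $x=\hat\theta+\nu$ lie in a thin tube and put $b=\epsilon^2(|\nu|+\epsilon)$. In normal coordinates $v$ at $\hat\theta$,
\[
|x-\exp v|^2=|\nu|^2+\langle(1-B_\nu)v,v\rangle+O(|\nu||v|^3+|v|^4).
\]
By Laplace's method, the posterior means of $v$, $v\otimes v$ and $|v|^3$ are $\epsilon^2W$, $\epsilon^2\mathbf 1$ and $0$, each up to $O(b)$. The gradient of the posterior risk at $g_W(x)$ is therefore $O(b)$. Up to exponentially small terms, the posterior risk is uniformly convex near $\gamma(\hat\theta)$ and has its minimum there. Thus $g_W(x)$ misses the minimum by $O(b^2)$, and $g_W$ is within $O(\epsilon^6)$ of the Bayes risk.
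\end{proof}

\begin{remark}
The coefficient $-V_{\id}=|B|^2-\frac23\scal$ equals $\frac23$ on the unit $S^2$, as in \cite{BL2}, and $-1$ on the unit $S^3$. It agrees with the expression $\frac13\scal$ stated there for orbits only when $|B|^2=\scal$.
\end{remark}

\begin{lemma}\label{le:psc}
If $n=3$ and $\mu_\iota\ge0$, then $\Theta$ is a connected sum of spherical space forms $S^3/\Gamma$ and copies of $S^2\times S^1$.
\end{lemma}

\begin{proof}
By \eqref{eq:V}, $\int8|\nabla u|^2+\scal\,u^2\ge\int4|\nabla u|^2+\frac12|B|^2u^2$. This is positive for $u\ne0$, because $B\not\equiv0$. So $\g$ is conformal to a metric of positive scalar curvature, and Perelman's classification of such manifolds applies \cite{P2,MT}.
\end{proof}

\section{Stable surfaces}\label{sec:surf}

Let $\Theta$ be an immersed three-manifold with $\mu_\gamma\ge0$, and let $\omega>0$ be the eigenfunction. We apply the method of Schoen and Yau \cite{SY}, with a power of the least favourable prior $\omega^2$ as weight.

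For a closed surface $\Sigma\subset\Theta$, not necessarily orientable, let $\nu$ be a local unit normal and $A$ the second fundamental form in $\Theta$. Let $B_\Sigma$ and $H_\Sigma$ refer to $\Sigma$ as a surface in $\E$.

\begin{lemma}\label{le:stab}
Let $0<a\le2$ and let $\Sigma$ be a stable critical point of $\int_\Sigma\omega^a$. If $\psi_i$ are sections of its normal bundle in $\Theta$ with $\sum|\psi_i|^2=1$, then
\[
\int_\Sigma\scal-\tfrac a2V_\gamma+|A|^2+\left(\tfrac2a-1\right)(\Tr A)^2\le4\pi\chi(\Sigma)+2\sum_i\int_\Sigma|\nabla\psi_i|^2 .
\]
\end{lemma}

\begin{proof}
Put $\ell=a\log\omega$, so that $\Delta\ell\le\frac a4V_\gamma-\frac1a|\nabla\ell|^2$. Criticality says that $\Tr A=\dv_\Sigma\nu=-\partial_\nu\ell$. Stability says that
\[
\int_\Sigma e^\ell\left(|\nabla\phi|^2-q|\phi|^2\right)\ge0,\qquad q=\Ric(\nu,\nu)+|A|^2-\nabla\dd\ell(\nu,\nu),
\]
for all normal sections $\phi$. The Gauss equation and the identity $\nabla\dd\ell(\nu,\nu)=\Delta\ell-\Delta_\Sigma\ell+(\Tr A)^2$ give
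\[
2q\ge\scal-\scal_\Sigma-\tfrac a2V_\gamma+|A|^2+\left(\tfrac2a-1\right)(\Tr A)^2+\tfrac2a|\nabla^\Sigma\ell|^2+2\Delta_\Sigma\ell .
\]
Take $\phi=e^{-\ell/2}\psi_i$ and sum. The cross terms cancel, leaving
\[
\int_\Sigma2q\le\int_\Sigma2\sum_i|\nabla\psi_i|^2+\tfrac12|\nabla^\Sigma\ell|^2 .
\]
Since $2/a\ge\frac12$, the Gauss--Bonnet theorem finishes the proof.
\end{proof}

\subsection{Projective planes}
We use two inequalities of Li and Yau \cite{LY}. An immersed projective plane in any euclidean space has $\int|H_\Sigma|^2\ge24\pi$. A closed surface with a double point has $\int|H_\Sigma|^2\ge32\pi$.

\begin{proposition}\label{pr:even}
If $\mu_\iota\ge0$, then $\Theta$ has no summand $S^3/\Gamma$ with $|\Gamma|$ even.
\end{proposition}

\begin{proof}
Suppose that it has. Pass to the finite cover defined by the preimage, under $\pi_1\Theta\to\Gamma$, of a subgroup of order two. This does not change $\mu_\iota$, since $\omega$ lifts. The cover has a summand $\mathbf{RP}^3$, so it contains an embedded projective plane. By \cite[Proposition 5]{BBEN} there is one, $\Sigma$, of least area in the metric $\omega^2\g$. It is one-sided because $\Theta$ is oriented.

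Identify the double cover of $\Sigma$ conformally with the round $S^2$, so that the deck transformation is antipodal. Then $\nu$ is an odd map from $S^2$ to the unit sphere of $\E$. As in \cite{BBEN}, take $\psi_i=x_i\nu$, $i=1,2,3$, where $x_i$ are the coordinates of $S^2$. Their total energy on $\Sigma$ is $4\pi$, so Lemma \ref{le:stab} with $a=2$ gives
\begin{equation}\label{eq:12}
\int_\Sigma\tfrac12|B|^2+|A|^2\le12\pi .
\end{equation}

Let $e_1,e_2$ be an orthonormal frame of $\Sigma$ and $m=\sum|B(e_i,\nu)|^2$. Since $|B_\Sigma|^2=\sum|B(e_i,e_j)|^2+|A|^2$ and $|\dd\nu|^2=|A|^2+m$,
\[
\tfrac12|B|^2+|A|^2\ge\tfrac12|B_\Sigma|^2+\tfrac12|\dd\nu|^2+\tfrac12m .
\]
Now $\int_\Sigma|B_\Sigma|^2=\int_\Sigma|H_\Sigma|^2-4\pi\ge20\pi$. Also $\int_\Sigma|\dd\nu|^2\ge4\pi$, because the components of $\nu$ have mean zero on $S^2$, whose first eigenvalue is $2$. By \eqref{eq:12}, both are equalities and $m=0$.

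Consequently $\nu$ is the restriction of a linear isometry $\E^3\to\E$, and $\dd\nu$ has rank two with image $T\Sigma$. So $\Sigma$ is immersed in an affine $3$-space. It must then have a double point, which contradicts $\int|H_\Sigma|^2=24\pi$.
\end{proof}

\subsection{Two-sided surfaces}

\begin{proposition}\label{pr:handles}
If $\mu_{\id}\ge0$, then $\Theta$ has no summand $S^2\times S^1$.
\end{proposition}

\begin{proof}
Otherwise, let $a=\frac{15}8$ and minimise area for the metric $\omega^a\g$ in a non-zero class of $H_2(\Theta;\mathbf Z)$. A component $\Sigma$ of the minimiser is smooth, two-sided and stable. Write $H=H'+b$ with $b=B(\nu,\nu)$. Then
\[
\scal-\tfrac a2V_{\id}=\tfrac38|H|^2+\tfrac9{16}|B|^2
\ge\tfrac38|H'+b|^2+\tfrac9{16}|b|^2+\tfrac9{32}|H'|^2\ge\tfrac{81}{160}|H'|^2,
\]
while $|A|^2+(\frac2a-1)(\Tr A)^2\ge\frac{17}{30}(\Tr A)^2$. As $|H_\Sigma|^2=|H'|^2+(\Tr A)^2$, Lemma \ref{le:stab} with $\psi=\nu$ yields
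\[
\tfrac{81}{160}\int_\Sigma|H_\Sigma|^2\le\int_\Sigma\scal_\Sigma\le\tfrac12\int_\Sigma|H_\Sigma|^2 .
\]
Thus $\Sigma$ is a closed minimal surface in $\E$, which is impossible.
\end{proof}

\section{Sobolev inequalities on a three-dimensional submanifold}\label{sec:sob}

For a probability density $f$ on a riemannian three-manifold, put
\[
\cI=\int\frac{|\nabla f|^2}f,\qquad\cS=\int\scal\,f,\qquad
\cK=6\pi e\,\exp\left(\tfrac23\int f\log f\right).
\]
Thus $\cI$ is the Fisher information of $f$. On a submanifold, put also $\cH=\int|H|^2f$. Brendle's logarithmic Sobolev inequality \cite[Theorem 1]{Br}, optimised over dilations, states that
\begin{equation}\label{eq:brendle}
\cI+\cH\ge\cK .
\end{equation}
It is sharp for gaussians on a $3$-plane. We also need an inequality that is sharp for the uniform density on the round sphere.

\begin{proposition}\label{pr:sob}
On an immersed three-manifold of any codimension, every smooth positive probability density satisfies
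\[
\tfrac{16}9\cI+\cH\ \ge\ 9(2\pi^2)^{2/3}\int f^{5/3}\ \ge\ \frac{9(2\pi^2)^{2/3}}{6\pi e}\,\cK .
\]
\end{proposition}

The proof follows the scheme of \cite{Br}, with a Student distribution in place of the gaussian. Such distributions are familiar from transport proofs of Sobolev inequalities \cite{CNV,BKM}. The point here is that the integral over the normal space can be evaluated exactly.

\begin{proof}
Let $Y$ have density $\frac{15}{16}(1+y^2)^{-7/2}$ on the line. Then
\begin{equation}\label{eq:student}
\Ex(t+Y)_+^3=\tfrac18\left(t+\sqrt{1+t^2}\right)^3,
\end{equation}
since both sides vanish at $-\infty$ and have fourth derivative $\frac{45}8(1+t^2)^{-7/2}$.

Give $\E=\E^s$ the probability density proportional to $(1+|\xi|^2)^{-(s+3)/2}$. The projection $v$ of $\xi$ to any $3$-plane has density $4\pi^{-2}(1+|v|^2)^{-3}$. Given $v$, any coordinate orthogonal to that plane is distributed as $(1+|v|^2)^{1/2}Y$.

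Let $\phi$ be a smooth function on $\Theta$. Consider the pairs $(\theta,y)$ with $y$ normal at $\theta$ and $\nabla\dd\phi-\langle B,y\rangle\ge0$. The map $(\theta,y)\mapsto\nabla\phi(\theta)+y$ sends this set onto $\E$, as one sees by minimising $\phi-\langle\xi,\cdot\rangle$. Its jacobian is $\det(\nabla\dd\phi-\langle B,y\rangle)$ \cite[Lemmas 3, 4]{Br}, which is at most $\frac1{27}(\Delta\phi-\langle H,y\rangle)_+^3$. Put $\sigma^2=1+|\nabla\phi|^2$. The area formula and \eqref{eq:student} give
\begin{equation}\label{eq:z}
\int_\Theta z^3\ge54\pi^2,\qquad z=\sigma^{-2}\left(\Delta\phi+\sqrt{(\Delta\phi)^2+\sigma^2|H|^2}\right).
\end{equation}
For $\phi=0$ this is Chen's inequality \cite{Ch}.

Define $c>0$ by $c^2\int f^{5/3}=\frac{16}9\cI+\cH$, and put $\rho=cf^{1/3}$, $w=f\rho$. The equation
\[
2\dv(w\nabla\phi)=f\left(\rho^2-|\nabla\log w|^2-|H|^2\right)
\]
has a solution, because its right side has integral zero. For this $\phi$,
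\[
2\rho\Delta\phi=\rho^2-|\nabla\log w|^2-2\rho\langle\nabla\log w,\nabla\phi\rangle-|H|^2\le\sigma^2\rho^2-|H|^2 .
\]
The roots of $\sigma^2x^2-2x\Delta\phi-|H|^2$ are $z$ and a non-positive number, so $\rho\ge z$. By \eqref{eq:z}, $c^3=\int\rho^3\ge27\cdot2\pi^2$. This is the first inequality. The second is Jensen's.
\end{proof}

\section{Fisher information and the Ricci flow}\label{sec:ricci}

Perelman's entropy \cite{P1} of a density $f$ at scale $\tau>0$ is
\[
\cW=\tau(\cI+\cS)-\int f\log f-\tfrac32\log(4\pi\tau)-3 .
\]
We add a penalty for excess Fisher information:
\[
\cW_j=\cW+\tfrac j{30}\left(\tau\cI-\tfrac94\right)\quad(j=0,1),\qquad\cW^*=\max(\cW_0,\cW_1).
\]
The time slices of a flow are allowed to be disconnected.

\subsection{The smooth flow}

\begin{proposition}\label{pr:mono}
On a closed three-manifold, let $\partial_\tau\g=2\Ric$ and $\partial_\tau f=\Delta f-\scal\,f$, with $f$ a positive probability density. Then $\cW^*$ is non-increasing in $\tau$.
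\end{proposition}

The proof makes a standard identity for Ricci solitons quantitative. Approximate soliton identities are used in a similar spirit by Bamler \cite{Ba}.

\begin{proof}
Write $f=e^{-\phi}$, $T=\nabla\dd\phi$ and $D=\Ric+T-\g/2\tau$. Let $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2(f)$. By \cite[\S\S1, 3]{P1},
\[
\cW'=-2\tau\|D\|^2,\qquad(\cI+\cS)'=-2\|\Ric+T\|^2 .
\]
The evolution equation of $\scal$ gives $\cS'=-2\|\Ric\|^2$. Therefore
\begin{equation}\label{eq:I}
(\tau\cI)'=\cI-2\tau\|T\|^2-4\tau(\Ric,T).
\end{equation}

For a symmetric tensor $Z$, let $Z^*=(\Tr Z)\g-Z$. The contracted Bianchi identity gives
\[
\dv D^*=\tfrac12\dd\,\scal-\Ric(\nabla\phi)=f^{-1}\dv(f\Ric).
\]
Pair this with $f\nabla\phi$ and integrate both sides by parts. With $Z=T-\dd\phi\otimes\dd\phi$, one obtains
\begin{equation}\label{eq:RicT}
(\Ric,T)=(D^*,Z)=(D,Z^*).
\end{equation}

We claim that $\|Z^*\|^2\le10\|T\|^2$. Put $q=|\nabla\phi|^2$ and $t=\Tr T$. Let $x$ be the diagonal entry of $T$ in the direction of $\nabla\phi$ (any direction, where $q=0$). Then
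\[
|Z^*|^2=|Z|^2+(\Tr Z)^2=|T|^2+t^2-2q(x+t)+2q^2 .
\]
The function $f(2qx+qt-q^2)=\dv(fq\nabla\phi)$ has integral zero. Adding three times it gives
\[
\|Z^*\|^2=\int f\left(|T|^2+t^2+q(4x+t)-q^2\right)\le\int f\left(|T|^2+t^2+\tfrac14(4x+t)^2\right).
\]
Write $t=x+2y$, so that $|T|^2\ge x^2+2y^2$. The claim follows from
\[
9(x^2+2y^2)-t^2-\tfrac14(4x+t)^2=\tfrac74x^2-9xy+13y^2\ge0 .
\]

Finally, $\cI=\int f\Delta\phi\le\sqrt3\,\|T\|$. When $\tau\cI\ge\frac94$, it follows that $\cI\le\frac49\tau\cI^2\le\frac43\tau\|T\|^2$. At such times \eqref{eq:I} and \eqref{eq:RicT} give
\[
(\tau\cI)'\le\tau\left(-\tfrac23\|T\|^2+4\sqrt{10}\,\|D\|\,\|T\|\right)\le60\tau\|D\|^2,
\]
so $\cW_1'\le0$. At all other times $\cW^*=\cW$.
\end{proof}

\subsection{The flow with surgery}
We use Perelman's flow with cutoff \cite[\S\S3--5]{P2}, in the form of \cite[\S\S67--80]{KL}. Scale the initial metric so that it is normalised. Fix the precision of necks so that $|\nabla\scal|\le\frac1{10}\scal^{3/2}$ on every neck.

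There are a constant $C\ge2$ and a non-decreasing function $R(t)\ge4$, with $\scal\le R(0)$ at time zero, such that the following holds. For every sufficiently small non-increasing cutoff function $\delta(t)>0$ the flow exists and satisfies (F1)--(F4). Neither $C$ nor $R$ depends on $\delta$.

\begin{enumerate}
\item[(F1)] Where $\scal\ge R(t)$, one has $|\partial_t\scal|\le C\scal^2$. A component is discarded only when $\scal>2R(t)$ throughout it.
\item[(F2)] The singular times are discrete. At each of them the metric converges smoothly on an open set whose ends are horns. In the retained components, each horn is cut along a neck where $\scal$ is close to $h^{-2}$, $h\le\delta(t)$, and a cap is attached. Each surgery removes volume at least $h^3/C$. Hence $\sum h^3$ over a bounded time interval is bounded independently of $\delta$.
\item[(F3)] Let $R_0\ge R(t)$ and follow the chain of necks away from a new cap. Either one reaches a first neck or cap containing a point with $\scal\le R_0$, or the chain ends in a second cap and the component is an $S^3$ or $\mathbf{RP}^3$ on which $\scal>R_0$. On each neck or cap, new caps included, $\scal$ varies by a factor at most $C$, and the geometry is uniformly bounded and non-collapsed at the scale $\scal^{-1/2}$.
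\item[(F4)] If the initial manifold is a connected sum as in Lemma \ref{le:psc}, the flow becomes extinct in finite time \cite{P3,MT}. Each summand $S^3/\Gamma$ with $|\Gamma|\ge3$ then occurs at some time as a closed component of positive sectional curvature.
\end{enumerate}

Eigenvalue and Sobolev bounds have been carried through surgeries before \cite{P2,KL,Z}. Here the total loss must be arbitrarily small, so we give the argument. Put
\[
w_\Gamma=\log\left(2\sqrt\pi/|\Gamma|\right)-\tfrac32<0 .
\]
This is the value of $\cW^*$ for the uniform density on the unit round $S^3/\Gamma$ at $\tau=\frac14$.

\begin{proposition}\label{pr:surgery}
Let $(M,\g)$ be a connected sum as in Lemma \ref{le:psc}, with a summand $S^3/\Gamma$, $|\Gamma|\ge3$. For every $\eta>0$ there is a $\tau>0$ such that
\[
\inf_f\cW^*(\g,f,\tau)\le w_\Gamma+\eta\tau .
\]
\end{proposition}

By approximation, the infimum is the same over smooth positive densities and over densities with Lipschitz square root.

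\begin{proof}
As $\eta$ is arbitrary, one may normalise $\g$ and assume that $\eta<1$.

\emph{Step 1: the round component.} Let $Y\cong S^3/\Gamma$ be the component in (F4). Let $t_*$ be the last earlier time at which it was affected by a surgery, or $0$ if there is none. By Hamilton's theorem \cite{Ha}, the smooth flow of $Y$ from time $t_*$ shrinks to a round point at some time $t_1$. For $t\le t_*$ put
\[
\tau(t)=t_1-t,\qquad m(t)=\inf_f\cW^*(\g(t),f,\tau(t)),
\]
using the post-surgery metric at singular times. By Proposition \ref{pr:mono}, $m$ is non-decreasing between singular times. Applying that proposition on $Y$, with uniform densities at times tending to $t_1$, gives $m(t_*)\le w_\Gamma$.

At time $t_*$ there is a point of $Y$ with $\scal\le R(t_*)$. If $t_*>0$, this follows from (F3), since $Y$ is neither $S^3$ nor $\mathbf{RP}^3$. By (F1), $t_1-t_*\ge1/(2CR(t_1))$. Hence, for $t\le t_*$,
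\begin{equation}\label{eq:tau}
\tau(t)\ge\tau_0(t):=\min\{1,\,1/(2CR(t+1))\}.
\end{equation}
The function $\tau_0$ does not depend on $\delta$.

\emph{Step 2: regions of high curvature.} Let a density $f$ be supported in a union of necks and caps, with $\scal\ge R_0$ on its support. Cover the support, with bounded overlap, by balls of radius comparable to $\scal^{-1/2}$. Adding their Sobolev inequalities for $\sqrt f$, and using Jensen's inequality, gives
\[
\exp\left(\tfrac23\int f\log f\right)\le\|f\|_{L^3}\le C'(\cI+\cS),
\]
with $C'$ independent of $\delta$. Put $x=\tau(\cI+\cS)\ge\tau R_0$. Then
\[
\cW_j-\tfrac\tau2\cS\ge\tfrac x2-\tfrac32\log(4\pi C'x)-4,
\]
which is at least $x/4$ when $x$ is large. By \eqref{eq:tau}, one can therefore choose a non-decreasing $R_0(t)\ge R(t)$, independent of $\delta$, so that all such densities at time $t$ satisfy
\begin{equation}\label{eq:high}
\cW_j-\tfrac\tau2\cS\ge\tau\qquad(j=0,1).
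\end{equation}

\emph{Step 3: one singular time.} Define a Lipschitz function $\alpha$ on the post-surgery manifold, using (F3) with $R_0=R_0(t)$. On the components in the second alternative of (F3), and on the new caps, let $\alpha=\pi/2$. Along each chain in the first alternative let
\[
\alpha=\min\left\{\pi/2,\ 4h^2(\scal-CR_0)_+\right\}.
\]
For small $\delta$ this equals $\pi/2$ on the surgery neck, and it vanishes on the last member of the chain. Put $\alpha=0$ elsewhere.

The gradient of $\alpha$ is supported in necks, where $|\nabla\alpha|\le\frac25h^2\scal^{3/2}$. If $\scal\ge2CR_0$ and $\alpha<\pi/2$ there, then $4h^2\scal\le2\alpha\le\pi\sin\alpha$. It follows that
\begin{equation}\label{eq:alpha}
5|\nabla\alpha|^2\le\tfrac12\scal\,\sin^2\alpha+\eta_t,\qquad\eta_t:=7C^3R_0^3h^4 .
\end{equation}

Given a density $f$, write $f\cos^2\alpha=(1-p)f_1$ and $f\sin^2\alpha=pf_2$, where $f_1,f_2$ are probability densities. Then
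\[
\cI(f)=(1-p)\cI(f_1)+p\,\cI(f_2)-4\int|\nabla\alpha|^2f .
\]
Since $\cS$ is linear and $-\int f\log f$ is concave, \eqref{eq:alpha} gives
\[
\cW_j(f)\ge(1-p)\cW_j(f_1)+p\left(\cW_j(f_2)-\tfrac\tau2\cS(f_2)\right)-\tau\eta_t .
\]
The density $f_1$ has compact support in the region untouched by surgery. It can therefore be used at slightly earlier times, and $\cW_j(f_1)\ge m(t^-)$ for at least one $j$. The density $f_2$ satisfies \eqref{eq:high}. Thus
\begin{equation}\label{eq:jump}
m(t)\ge\min\{m(t^-),\tau\}-\tau\eta_t .
\end{equation}
If components are only discarded at time $t$, this holds with $\eta_t=0$.

\emph{Step 4: summation.} On each interval $[k,k+1]$, both $R_0$ and $\sum h^3$ are bounded independently of $\delta$, and $h\le\delta$. So $\delta$ can be chosen in advance to make $\sum_t\eta_t\le\eta$.

Now induct backwards from $t_*$. Suppose that $m(t)\le w_\Gamma+\tau(t)\sum_{t'>t}\eta_{t'}$ at a singular time $t$. Then $m(t)+\tau\eta_t<\tau$, so \eqref{eq:jump} forces $m(t^-)\le m(t)+\tau\eta_t$. Going backwards to the preceding singular time, $m$ does not increase and $\tau$ increases, so the same bound holds there. In the end $m(0)\le w_\Gamma+\eta\,\tau(0)$.
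\end{proof}

\begin{corollary}\label{co:order}
Let $(M,\g)$ and $\Gamma$ be as in Proposition \ref{pr:surgery}. Suppose that, for some $j\in\{0,1\}$ and $\beta>0$, all densities satisfy $(1+\frac j{30})\cI+\cS\ge\beta\cK$. Then
\[
|\Gamma|\le2\sqrt\pi\,(e\beta)^{-3/2}e^{3j/40}.
\]
\end{corollary}

\begin{proof}
Let $0<\beta'<\beta$. Jensen's inequality gives $\cK\ge6\pi e\,\mathrm{vol}(M)^{-2/3}$, so there is an $\eta>0$ with $\beta\cK-\eta\ge\beta'\cK$ for all $f$. Then
\[
\cW^*-\eta\tau\ge\beta'\tau\cK-\tfrac32\log\frac{2\tau\cK}{3e}-3-\tfrac{3j}{40}\ge\tfrac32\log\beta'-\tfrac{3j}{40},
\]
the minimum being at $\beta'\tau\cK=\frac32$. By Proposition \ref{pr:surgery}, the right side is at most $w_\Gamma$. Let $\beta'\to\beta$.
\end{proof}

\section{The classification}\label{sec:class}

\subsection{Examples: spheres with handles}\label{ssec:ex}
We use a bending of the kind introduced in \cite{GL}. On a hypersurface of revolution in $\E^4$, let $r$ be the distance from the axis and $y$ the radial component of the outer unit normal. The principal curvatures are $y/r$, $y/r$ and $\dd y/\dd r$. With $\kappa=\dd\log y/\dd\log r$ and $y>0$, the inequality $|B|^2<\frac23|H|^2$ reads
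\[
1+4\kappa-\tfrac12\kappa^2>0 .
\]
It holds on a neighbourhood of $-\frac15\le\kappa\le1$.

Near a pole of the unit sphere, $y=r$. For small $r_1$, replace $\log y$ by a smoothing of $\max\{\log r,\frac15\log(r_1/r)\}$ that is convex in $\log r$. This draws out a neck which becomes tangent to a cylinder at $r=r_1$. The size of the altered region tends to zero with $r_1$. The junction with the cylinder can be smoothed with $\kappa$ arbitrarily close to $[-\frac15,0]$.

Now take $k$ disjoint arcs outside the unit ball, each radial near its two ends on the sphere. The tubes of radius $r_1$ about them have principal curvatures $1/r_1$, $1/r_1$ and $O(1)$. Attaching them by these necks embeds $\#k(S^2\times S^1)$ in $\E^4$ with $V_\iota>0$.

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{thm:pinch}]
Existence was shown in section \ref{ssec:ex}. Conversely, the pinching says that $V_\iota\ge0$, so $\mu_\iota\ge0$. Lemma \ref{le:psc} applies, and Proposition \ref{pr:even} excludes $|\Gamma|=2$. The pinching also gives $\cH\le3\cS$. By Proposition \ref{pr:sob},
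\[
\cI+\cS\ge\tfrac13\left(\tfrac{16}9\cI+\cH\right)\ge\frac{(2\pi^2)^{2/3}}{2\pi e}\,\cK .
\]
If $|\Gamma|\ge3$, Corollary \ref{co:order} with $j=0$ gives $|\Gamma|\le2^{3/2}<3$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:iota}]
By Theorem \ref{thm:BL}, the maximal risk of $g_0$ is favourable if $V_\iota>0$, and only if $V_\iota\ge0$. So (1) follows from Theorem \ref{thm:pinch}.

In (2) one has $\mu_\iota\ge0$. Testing with $\sqrt f$ gives $\cI+\frac32\cS-\frac12\cH\ge0$. By \eqref{eq:brendle},
\[
3(\cI+\cS)\ge\cI+\cH\ge\cK .
\]
Lemma \ref{le:psc} and Corollary \ref{co:order} give $|\Gamma|\le2\sqrt\pi(3/e)^{3/2}<4.2$ for every spherical summand. Proposition \ref{pr:even} excludes the orders $2$ and $4$. Up to orientation, the only space form of order $3$ is $L(3,1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:id}]
On the unit $S^3$, $r_\epsilon(\id)=3\epsilon^2-\epsilon^4+O(\epsilon^5)$.

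Conversely, a favourable risk implies that $\mu_{\id}\ge0$. If $n\le2$, then $|H|^2\le2|B|^2$, so $V_{\id}\le-\frac13|B|^2$ and $\mu_{\id}<0$. Hence $n=3$. Since $\mu_\iota\ge\mu_{\id}$, Lemma \ref{le:psc} and Propositions \ref{pr:even} and \ref{pr:handles} leave only summands $S^3/\Gamma$ with $|\Gamma|\ge3$.

Testing with $\sqrt f$ gives $\cI+\frac53\cS\ge\cH\ge0$. By \eqref{eq:brendle}, also $2\cI+\frac53\cS\ge\cK$. Therefore
\[
\tfrac{31}{30}\cI+\cS=\tfrac16\left(\cI+\tfrac53\cS\right)+\tfrac{13}{30}\left(2\cI+\tfrac53\cS\right)\ge\tfrac{13}{30}\cK .
\]
Corollary \ref{co:order} with $j=1$ gives
\[
|\Gamma|\le2\sqrt\pi\left(\frac{30}{13e}\right)^{3/2}e^{3/40}=2.988\ldots<3 .
\]
So there are no such summands, and $\Theta\cong S^3$.
\end{proof}

\begin{remark}
The potentials \eqref{eq:V} are additive on products. So for any $N$, the product $S^3\times N$ with a small round first factor has favourable risk for both losses. In particular, nothing restricts the fundamental group once $n\ge7$.
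\end{remark}

\subsection{An application: spherical regression}
Consider the gaussian form of the regression problem in \cite[\S3]{BL2}. One observes $y_l=Q\theta_l+\epsilon\xi_l$, $l=1,\dots,k$, where $Q\in\mathrm{SO}(3)$ is unknown and the design points $\theta_l\in S^2$ span at least a plane. The map $Q\mapsto(Q\theta_l)_l$ embeds $\mathrm{SO}(3)=\mathbf{RP}^3$ in $\E^{3k}$, and the euclidean loss is the squared prediction error.

By Theorem \ref{thm:BL} and Proposition \ref{pr:even}, every design has minimax risk above $3\epsilon^2$ for small $\epsilon$. This remains so if the responses $Q\theta_l$ are replaced by any smooth embedding of $\mathrm{SO}(3)$. It also holds for the orientation of a body with a finite symmetry group $G\subset\mathrm{SO}(3)$, since the fundamental group of $\mathrm{SO}(3)/G$ has order $2|G|$.

\end{document}
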